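\documentclass[a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\Cost}{\operatorname{Cost}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\vol}{\operatorname{vol}}

\title{Efficient Approximation Schemes for Correlation Clustering\\ with Slowly Decaying Similarities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Correlation clustering is often run on $n$ objects whose similarities are computed from labels or coordinates. Evaluating every similarity takes quadratic time, and the general problem is APX-hard even when all of them are known.

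We show that both obstacles disappear when similarity decays slowly with distance. Let objects at distance $r$ have similarity $f(r)\in(0,1]$, for a fixed non-increasing $f$ that tends to 0, and consider the min disagreement objective with these probability weights. Suppose that $\ln(1/f(r))=o(r^2)$, as for the Laplace, logistic and Cauchy kernels. Then for fixed $\epsilon,\delta>0$ a randomized algorithm finds a $(1+\epsilon)$-approximation for points in Euclidean space $\RR^k$ in expected time $\tilde O(nk+n^{1+\delta})$. Neither the dimension nor the number of clusters is restricted. If $\ln(1/f(r))=o(r)$, then time $\tilde O(nk)$ suffices for the Hamming distance between labels from $k$ input clusterings. For arbitrary metrics we find the exact boundary among continuous, strictly decreasing $f$ with $f(0)>1/2$: the problem is APX-hard if $f$ is bounded by a decaying exponential, and has a randomized approximation scheme otherwise. The Gaussian kernel in Euclidean space remains open.
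\end{abstract}

\section{Introduction}

This paper studies correlation clustering when similarities are derived from distances. Each pair of objects has a similarity between 0 and 1, which we read as the probability that the two belong together. We seek a partition with the smallest expected number of wrongly joined or wrongly separated pairs. For example, a photo library may describe each picture by a long vector, and estimate from the distance between two vectors how likely the pictures are to show the same person. The number of people is unknown, and there are too many pairs of pictures to inspect.

One bottleneck is the similarity graph, which has quadratic size. Cordner and Kollios \cite{ck} addressed it for consensus clustering, where each of $n$ nodes carries a label from each of $k$ input clusterings. They store only the labels, compute similarities when an algorithm asks for them, and report a running time of $O(nk)$ for the Pivot algorithm. That bound holds when Pivot forms a bounded number of clusters. In Section \ref{sec:algs} we observe that no implementation attains it in general, assuming the Strong Exponential Time Hypothesis (SETH). This leaves the question behind their work: which similarities can be clustered well in about the time needed to read the labels or coordinates?

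A second bottleneck is quality. Correlation clustering is APX-hard \cite{cgw}, and so is consensus clustering \cite{bddj}. Algorithms for these problems lose a constant factor even with access to the whole graph.

We remove both bottlenecks for a large class of similarities. Let nodes at distance $r$ have similarity $f(r)$, where $f$ is fixed, positive, non-increasing and tends to 0. In Sections \ref{sec:improve} and \ref{sec:sampling} we find a $(1+\epsilon)$-approximation, with probability at least $0.9$, in each of the following cases (Theorem \ref{thm:main}).
\begin{center}
\begin{tabular}{lll}
Distance & Condition as $r\to\infty$ & Expected time\\ \hline
Euclidean, in $\RR^k$ & $\ln(1/f(r))=o(r^2)$ & $\tilde O(nk+n^{1+\delta})$\\
Hamming, on $k$ labels & $\ln(1/f(r))=o(r)$ & $\tilde O(nk)$\\
Any metric, given as a matrix & $\liminf\, \ln(1/f(r))/r=0$ & $\tilde O(n^2)$
\end{tabular}
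\end{center}
Here $\epsilon,\delta>0$ are arbitrary constants, and the hidden factors do not depend on $k$ or on the number of clusters. The first row includes the Laplace kernel $e^{-r}$, the logistic function $1/(1+e^{\beta(r-1)})$ for fixed $\beta>0$, the Cauchy kernel $1/(1+r^2)$, and $e^{-r^p}$ for $0<p<2$. In every case only $\tilde O(n)$ similarities are evaluated.

The idea is to hash the nodes into blocks that rarely separate similar pairs. If the collision probability falls off faster than $f$, then a node's block is, on average, only a constant factor larger than the node's total similarity. The blocks are therefore dense enough to be solved by sampling. A single round of this gives only an additive guarantee, which says little when the optimum is close to 0. We arrange each round so that its error is proportional to the cost of the previous solution, and then iterate.

In Section \ref{sec:hard} we prove hardness results for continuous kernels that start above $1/2$ and take that value only once. In general metrics the condition in the third row is necessary. In Euclidean space the problem is APX-hard when the kernel has bounded support. The Laplace kernel is thus APX-hard in general metrics, but has an approximation scheme in Euclidean spaces of unrestricted dimension.

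\subsection{Related Work}

\subsubsection{Correlation Clustering}

Bansal et al.\ \cite{bbc} introduced the problem. For complete unweighted graphs, Azizeddin and Kipouridis \cite{ak} recently obtained the ratio $4/3-10^{-63}$ in polynomial time. Cao et al.\ \cite{cao} obtain $1.485+\epsilon$ in sublinear time, given the adjacency lists of the similarity graph.

\subsubsection{Weighted Correlation Clustering and Consensus Clustering}

Ailon et al.\ \cite{acn} analyzed Pivot for probability weights and gave a $4/3$-approximation for consensus clustering. The same objective is used to cluster probabilistic graphs \cite{kpt}. Azgor et al.\ \cite{azgor} recently gave a $(1.21+\epsilon)$-approximation for consensus clustering in expected time $O_\epsilon(n)$. This is the closest earlier result that avoids the similarity graph. The consensus similarity is linear in the Hamming distance and reaches 0, so our schemes do not apply to it.

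\subsubsection{Approximation Schemes}

Schemes are known for a fixed number of clusters \cite{gg,ks} and for planar graphs \cite{kmz}. We know of no earlier scheme for kernel similarities in unrestricted dimension. We use the additive scheme of Giotis and Guruswami \cite{gg} as a subroutine. Combining an additive scheme with single-node moves is an idea from \cite{gg,ks}, and solving the parts of a cheap decomposition separately follows Baker \cite{baker}. The InnerLocalSearch heuristic of \cite{ck} also optimizes inside the parts of a quickly computed partition.

\subsubsection{Random Partitions}

The partitions in Section \ref{sec:sampling} are adapted from known ones. They are ball carving \cite{ccggp} after a random projection \cite{ai}, and the partition of Calinescu et al.\ \cite{ckr} with the analysis of Fakcharoenphol et al.\ \cite{frt}. Charikar and Siminelakis \cite{cs} compare collision probabilities with kernel values in order to estimate densities. Our Euclidean condition has an analogue in geometric group theory, where Hilbert space compression above $1/2$ implies exactness \cite{gk}.

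\section{Weighted Correlation Clustering}\label{sec:prelim}

An instance is a set $V$ of $n\ge2$ nodes with a symmetric similarity $s(u,v)\in[0,1]$. We set $s(v,v)=1$. For a clustering $\cP$, let $\cP(v)$ be the cluster containing $v$. The objective, summed over unordered pairs, is
\[
\Cost(\cP)=\sum_{\cP(u)=\cP(v)}(1-s(u,v))+\sum_{\cP(u)\ne\cP(v)}s(u,v),
\]
and $\OPT$ is its minimum. For a clustering of a subset of $V$, only pairs in that subset are counted. Separating a pair increases the cost by $\sigma(u,v)=2s(u,v)-1$. Define
\[
d(v)=\sum_{u\in V}s(u,v),\qquad N(v)=\{u: s(u,v)\ge 1/4\},\qquad
e_\cP(v)=\sum_{u\in V}\bigl|s(u,v)-\mathbf 1[u\in\cP(v)]\bigr|.
\]
We call $u$ and $v$ \emph{neighbors} if $u\in N(v)$. For all clusterings $\cP$ and $\cQ$,
\begin{equation}\label{eq:basic}
\sum_v e_\cP(v)=2\Cost(\cP),\qquad d(v)\le|\cP(v)|+e_\cP(v),\qquad
|\cP(v)\,\triangle\,\cQ(v)|\le e_\cP(v)+e_\cQ(v).
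\end{equation}
In particular, $\cP$ and $\cQ$ differ on at most $\Cost(\cP)+\Cost(\cQ)$ pairs.

\subsection{Similarities from Distances}

Let $\rho$ be a metric on $V$, with zero distances allowed. Fix a non-increasing function $f:[0,\infty)\to(0,1]$ and a radius $r_0>0$. Our algorithms need only that, for all $u$ and $v$,
\begin{equation}\label{eq:model}
s(u,v)\ge f(\rho(u,v)),\qquad\text{and}\qquad s(u,v)<1/4\ \text{ if }\ \rho(u,v)>r_0 .
\end{equation}
This holds for some $r_0$ if $s(u,v)=f(\rho(u,v))$ for distinct nodes and $f$ tends to 0. It also allows $s$ to come from a separate classifier that is only loosely tied to $\rho$.

We count real arithmetic operations and draws from standard distributions at unit cost. Evaluating $s$ is assumed to take time $O(k)$ when nodes have $k$ labels or coordinates, and time $O(1)$ for a general metric. The notation $\tilde O$ hides a fixed power of $\log n$ and a factor depending only on $f,r_0,\epsilon,\delta$.

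\subsection{Correlation Clustering Algorithms}\label{sec:algs}

Pivot \cite{acn} repeatedly picks a random unclustered node and groups it with all unclustered nodes of similarity at least $1/2$. In consensus clustering, $s(u,v)$ is the fraction of the $k$ labels on which $u$ and $v$ agree.

Karthik and Manurangsi \cite{km} proved the following under (randomized) SETH. For each $\delta>0$ there is a $C$ such that the smallest Hamming distance among $n$ vectors of length $L=(\log n)^C$ cannot be computed in time $O(n^{2-\delta})$. Given such vectors and $h\in\{0,\dots,L\}$, append $2h$ labels on which all nodes agree and $L$ labels on which all nodes differ. Two nodes now have similarity at least $1/2$ exactly when their original distance is at most $h$. So Pivot returns only singletons exactly when there is no such pair. Trying every $h$ gives the following.

\begin{proposition}\label{prop:pivot}
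Under randomized SETH, Pivot cannot be implemented on consensus clustering instances in time $n^{2-\delta}\poly(k)$ for any $\delta>0$.
\end{proposition}

We will instead build on an additive approximation.

\begin{theorem}[Giotis and Guruswami \cite{gg}]\label{thm:gg}
Given query access to an instance on $m$ nodes with similarities in $\{0,1\}$, an integer $q\ge2$ and $\xi\in(0,1)$, one can find a partition into at most $q$ clusters in time $2^{\poly(q/\xi)}m$. With probability at least $3/4$, its cost is within $\xi m^2$ of the best such partition.
\end{theorem}

\begin{lemma}\label{lem:additive}
Let $X\subseteq V$, $m=|X|$ and $\zeta\in(0,1)$. Using $2^{\poly(1/\zeta)}m\log^{O(1)}n$ operations and evaluations of $s$, one can find a clustering of $X$ whose cost is within $\zeta m^2$ of the minimum, with probability at least $1-n^{-9}$.
\end{lemma}

\begin{proof}
Let $q=\lceil4/\zeta\rceil$. Merging the optimal clusters at random into $q$ classes adds at most $m^2/(2q)\le\zeta m^2/8$ to the expected cost. Round each similarity independently to 1 with probability $s(u,v)$, and to 0 otherwise. By Hoeffding's inequality, this changes the cost of every partition into at most $q$ clusters by at most $\zeta m^2/8$, except with probability $2q^me^{-\zeta^2m^2/16}$. If this bound exceeds $1/4$, then $m\le\poly(1/\zeta)$ and we use exhaustive search.

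Otherwise apply Theorem \ref{thm:gg} with $\xi=\zeta/8$, rounding each pair when it is first queried. With probability at least $1/2$ the total error is at most $\zeta m^2/2$. Repeat $O(\log n)$ times, estimate each cost to within $\zeta m^2/4$ by sampling pairs, and return the clustering with the least estimate.
\end{proof}

\section{Improving a Clustering by Blocks}\label{sec:improve}

This section uses the geometry only through the following kind of random partition.

\begin{definition}
Let $0<\eta\le1/2$ and $M\ge1$. An \emph{$(\eta,M)$-splitter} is a fixed set $Z\subseteq V$ together with a random partition $\Pi$ of $V$ into \emph{blocks}, such that:
\begin{enumerate}
\item[(S1)] every $v\in Z$ has $|N(v)|\le\eta\, d(v)$ and always forms a block by itself;
\item[(S2)] any two neighbors outside $Z$ lie in different blocks with probability at most $\eta$;
\item[(S3)] $\EE|\Pi(v)|\le M d(v)$ for every $v$.
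\end{enumerate}
\end{definition}

The set $Z$ will be empty except for general metrics. Let $\cQ$ be a cheapest clustering among those in which all nodes of $Z$ are singletons. We compare our solutions with $\cQ$.

\begin{lemma}\label{lem:target}
We have $\Cost(\cQ)\le(1+4\eta)\OPT$. Any two nodes in a cluster of $\cQ$ are connected inside that cluster by a path of at most five pairs of neighbors.
\end{lemma}

\begin{proof}
Let $\cP^*$ be optimal and let $v\in Z$. A pair of non-neighbors costs at least its similarity, so $e_{\cP^*}(v)\ge d(v)-|N(v)|\ge d(v)/2$. Isolating the nodes of $Z$ in $\cP^*$ therefore adds at most $\sum_{v\in Z}|N(v)|\le2\eta\sum_v e_{\cP^*}(v)=4\eta\,\OPT$.

No split of a cluster $K$ of $\cQ$ lowers the cost. So the neighbor graph on $K$ is connected, and every $v\in K$ has $\sum_{u\in K}s(u,v)\ge(|K|+1)/2$. This sum is at most $|K|/4+3|N(v)\cap K|/4$, which gives $|N(v)\cap K|>|K|/3$. A shortest path in $K$ with six edges would contain three nodes whose sets $N(v)\cap K$ are disjoint, which is impossible.
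\end{proof}

\subsection{LocalSearch: Improving One Group}

We first need an error bound proportional to the number of nodes that must change cluster. When few nodes must change, we use one sampled pass of the single-node moves of LocalSearch \cite{gmt}. When many must change, the additive error of Lemma \ref{lem:additive} is small enough.

\begin{lemma}\label{lem:group}
Let $\cP$ be a clustering of $X\subseteq V$, let $m=|X|$, and let $\gamma\in(0,1)$. Using $2^{\poly(1/\gamma)}m\log^{O(1)}n$ operations and evaluations of $s$, one can find a clustering $\cP'$ of $X$ that has the following property with probability at least $1-n^{-7}$. For every $D\subseteq X$, and every clustering $\mathcal R$ of $X$ that induces the same partition of $X\setminus D$ as $\cP$,
\[
\Cost(\cP')\le\Cost(\mathcal R)+\gamma m|D|.
\]
\end{lemma}

\begin{proof}
Put $\beta=\gamma/5$. Name the clusters of $\cP$, and let $\lambda(v)$ be the name of $\cP(v)$. A \emph{move} gives $v$ a name $a$, which may be its own or an unused one. Made alone, the move lowers the cost by its \emph{gain}
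\[
\sum_{u\ne v:\ \lambda(u)=a}\sigma(u,v)-\sum_{u\ne v:\ \lambda(u)=\lambda(v)}\sigma(u,v).
\]
Let $g(v)\ge0$ be the largest gain available to $v$.

Suppose that the nodes of a set $W$ move at once, producing names $\lambda'$. The sum of their gains accounts exactly for the pairs with at most one end in $W$. For distinct $u,v\in W$ the discrepancy is
\[
\sigma(u,v)\bigl(\mathbf 1[\lambda'(u)=\lambda'(v)]+\mathbf 1[\lambda(u)=\lambda(v)]-\mathbf 1[\lambda'(u)=\lambda(v)]-\mathbf 1[\lambda(u)=\lambda'(v)]\bigr),
\]
which has absolute value at most 2. So the cost falls by the sum of the gains, up to an error of $|W|^2$. Since $\mathcal R$ arises from $\cP$ by moves of the nodes in $D$,
\begin{equation}\label{eq:moves}
\Cost(\cP)-\Cost(\mathcal R)\le\sum_{v\in D}g(v)+|D|^2 .
\end{equation}

Sample $O(\beta^{-2}\log n)$ nodes of $X$. With probability at least $1-n^{-9}$, the sample estimates each of the at most $m^2$ nonempty sums above to within $\beta m/2$, and so each gain to within $\beta m$. Clusters missed by the sample have the same estimate as an unused name. Hence each node $v$ finds its best estimated move by scanning the sample. Call that estimate $\hat g(v)$.

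By sorting, choose $W$ to maximize $\sum_{v\in W}(\hat g(v)-2\beta m)$ subject to $|W|\le\beta m$. Let $\cB$ result from making the chosen moves for all $v\in W$. If $|D|\le\beta m$, then
\[
\Cost(\cP)-\Cost(\cB)\ge\sum_{v\in W}(\hat g(v)-2\beta m)\ge\sum_{v\in D}(\hat g(v)-2\beta m)\ge\sum_{v\in D}g(v)-3\beta m|D|.
\]
Together with \eqref{eq:moves}, this gives $\Cost(\cB)\le\Cost(\mathcal R)+4\beta m|D|$.

Next compute $\cA$ by Lemma \ref{lem:additive} with $\zeta=\beta^2$. Estimate the costs of $\cA$ and $\cB$ to within $\beta^2m^2$ by sampling pairs, with failure probability at most $n^{-9}$. Return $\cA$ if its estimate is smaller by more than $2\beta^2m^2$, and return $\cB$ otherwise. The output costs at most $\Cost(\cB)$, which settles the case $|D|\le\beta m$. It also costs at most
\[
\Cost(\cA)+4\beta^2m^2\le\Cost(\mathcal R)+5\beta^2m^2,
\]
which settles the case $|D|>\beta m$. The total failure probability is at most $3n^{-9}\le n^{-7}$.
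\end{proof}

\subsection{Pivots: Forming the Groups}

We cannot use the blocks themselves as groups. They may cut an $\eta$ fraction of the pairs in a nearly perfect cluster, at a cost far above $\OPT$. We therefore let each current cluster follow one of its members into a block. One \emph{round} starts from a clustering $\cP$ in which the nodes of $Z$ are singletons, and proceeds as follows.
\begin{enumerate}
\item Choose a uniformly random pivot in each cluster of $\cP$, independently. The \emph{proxy} $p(v)$ is the pivot of $\cP(v)$ if that pivot is a neighbor of $v$. Otherwise $p(v)=v$.
\item Draw $\Pi$ independently. Put two nodes in the same \emph{group} when their proxies are in the same block. Let $X(v)$ be the group of $v$.
\item Apply Lemma \ref{lem:group} with $\gamma=\eta/M$ to the restriction of $\cP$ to each group. Let $\cP'$ be the union of the results.
\end{enumerate}
The nodes of $Z$ are again singletons in $\cP'$.

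\begin{lemma}\label{lem:round}
One round satisfies
\[
\EE\Cost(\cP')\le\Cost(\cQ)+54\eta\,\bigl(\Cost(\cP)+\Cost(\cQ)\bigr)+n^{-4}.
\]
\end{lemma}

\begin{proof}
Put $\Phi=\Cost(\cP)+\Cost(\cQ)$ and $a(v)=e_\cP(v)+e_\cQ(v)$, so that $\sum_va(v)=2\Phi$. Let $\cQ'$ be the common refinement of $\cQ$ and the groups. We bound the cost of $\cQ'$ first, and then the error inside the groups.

Take distinct $u,v$ in one cluster of $\cQ$, and fix the pivots. If $p(u)=p(v)$, the two nodes are in the same group. Otherwise Lemma \ref{lem:target} connects their proxies by at most seven pairs of neighbors outside $Z$. By (S2), the nodes are then separated with probability at most $7\eta$.

At most $\Phi$ such pairs are separated by $\cP$. For any other such pair, different proxies require that one end is not a neighbor of its pivot. Each non-neighbor of $v$ in $\cP(v)$ contributes at least $3/4$ to $e_\cP(v)$. So this happens to $v$ with probability at most $4e_\cP(v)/(3|\cP(v)|)$, and it affects at most $|\cP(v)|$ pairs. Therefore
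\begin{equation}\label{eq:cut}
\EE\Cost(\cQ')-\Cost(\cQ)\le7\eta\Bigl(\Phi+\frac83\Cost(\cP)\Bigr)\le26\eta\Phi .
\end{equation}

Match $C\in\cP$ with $K\in\cQ$ if $|C\cap K|>\max(|C|,|K|)/2$. Each cluster has at most one match. Let $D$ be the set of nodes $v$ for which $\cP(v)$ is not matched with $\cQ(v)$. Then $\cP$ and $\cQ$ induce the same partition of $V\setminus D$, and $D$ does not depend on the random choices of this round. For $v\in D$ we have $|\cP(v)\,\triangle\,\cQ(v)|\ge|\cP(v)|/2$, so \eqref{eq:basic} gives
\begin{equation}\label{eq:displaced}
|\cP(v)|\le2a(v),\qquad d(v)\le3a(v).
\end{equation}
Both $\cP'$ and $\cQ'$ separate all pairs from different groups. If Lemma \ref{lem:group} succeeds in every group, then
\begin{equation}\label{eq:groups}
\Cost(\cP')\le\Cost(\cQ')+\gamma\sum_{v\in D}|X(v)|.
\end{equation}
A failure has probability at most $n^{-6}$ and costs at most $n^2$.

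It remains to bound the group sizes. Fix $v$ and let $C=\cP(v)$. For a node $y\notin C$, the number of nodes with proxy $y$ has expectation at most 2, since $y$ is a pivot with probability $1/|\cP(y)|$. This number is independent of $(\Pi,p(v))$. By (S3) and \eqref{eq:basic},
\begin{align*}
\EE|X(v)|&\le|C|+2\,\EE|\Pi(p(v))|
\le|C|+2M\Bigl(d(v)+\frac1{|C|}\sum_{x\in C}d(x)\Bigr)\\
&\le|C|+2M\Bigl(d(v)+|C|+\frac1{|C|}\sum_{x\in C}e_\cP(x)\Bigr).
\end{align*}
Summing over $D$ and using \eqref{eq:displaced}, we get
\[
\sum_{v\in D}\EE|X(v)|\le(2+10M)\sum_va(v)+2M\sum_xe_\cP(x)\le28M\Phi .
\]
Since $\gamma=\eta/M$, the lemma follows from \eqref{eq:cut} and \eqref{eq:groups}.
\end{proof}

\subsection{Approximation Results}

Let $0<\epsilon\le1$ and $\eta=\epsilon/3000$. If $30n^{-4}>\eta$ we use exhaustive search. Otherwise, start from the clustering $\cP_0$ into singletons and run $J=\lceil6\log_2n\rceil$ rounds, producing $\cP_1,\dots,\cP_J$.

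Put $Y_j=\Cost(\cP_j)-\Cost(\cQ)$, which is nonnegative by the choice of $\cQ$. Lemma \ref{lem:round} gives
\[
\EE Y_{j+1}\le\tfrac12\,\EE Y_j+108\eta\Cost(\cQ)+n^{-4}.
\]
Since $Y_0\le n^2$, we get $\EE Y_J\le216\eta\Cost(\cQ)+3n^{-4}$. By Markov's inequality, with probability at least $0.9$,
\[
Y_J\le2160\eta\Cost(\cQ)+\eta .
\]
The additive term can be removed even if $\OPT$ is tiny. If $\cP_J=\cQ$, then $Y_J=0$. Otherwise the two clusterings differ on some pair, so $1\le Y_J+2\Cost(\cQ)$. Bounding the last term by $\eta(Y_J+2\Cost(\cQ))$ gives $Y_J\le2163\eta\Cost(\cQ)$. By Lemma \ref{lem:target}, in both cases
\[
\Cost(\cP_J)\le(1+2163\eta)(1+4\eta)\OPT\le(1+\epsilon)\OPT .
\]
We have proved the following.

\begin{theorem}\label{thm:core}
Let $0<\epsilon\le1$, and suppose that we are given $M$ and can sample an $(\epsilon/3000,M)$-splitter. Then a clustering of cost at most $(1+\epsilon)\OPT$ can be found with probability at least $0.9$. The algorithm draws $O(\log n)$ partitions, and uses $2^{\poly(M/\epsilon)}n\log^{O(1)}n$ further operations and evaluations of $s$.
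\end{theorem}

\section{Sampling Methods for Blocks}\label{sec:sampling}

Assume \eqref{eq:model} and fix $\eta$. We now construct splitters whose parameter $M$ does not depend on $n$ or $k$. Neighbors are at distance at most $r_0$, so (S2) only needs to be checked for pairs that close.

\subsection{Labels: Sampling Input Clusterings}\label{sec:labels}

Suppose that $\rho(u,v)$ is the number of the $k$ labels on which $u$ and $v$ differ, divided by an arbitrary bandwidth $h>0$. Let $c=\eta/r_0$. Select each input clustering independently with probability $1-e^{-c/h}$, and let $\Pi$ be the common refinement of those selected. This takes time $\tilde O(nk)$.

Nodes at distance $r$ share a block with probability exactly $e^{-cr}$. So (S2) holds with $Z=\emptyset$. Moreover,
\[
\EE|\Pi(v)|=\sum_ue^{-c\rho(u,v)}\le M\,d(v)\qquad\text{for}\qquad M=\sup_{r\ge0}\frac{e^{-cr}}{f(r)} .
\]
This supremum is finite if $\ln(1/f(r))=o(r)$.

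\subsection{Euclidean Points: Sampling Balls}\label{sec:euclid}

In Euclidean space the collision probability can have a Gaussian tail while close pairs are still rarely separated. Fix $\delta\in(0,1)$ and put
\[
t=\max(1,\lfloor\delta\log_9n\rfloor),\qquad \ell=\lceil13/\delta\rceil,\qquad
\alpha=\frac{\eta}{\ell r_0},\qquad R=\frac{2\sqrt t}{\alpha}.
\]
Since $t\ge\frac12\delta\log_9n$, we have $\ell t\ge2\log_2n$.

In one \emph{trial}, we map the points to $\RR^t$ by a matrix of independent Gaussian entries with mean 0 and variance $1/t$. Centers then arrive according to a homogeneous Poisson process on $\RR^t\times[0,\infty)$, where the last coordinate is time. Each node takes the earliest center within distance $R$ of its image. We run $\ell$ independent trials, and put two nodes in the same block if they take the same center in every trial. Again $Z=\emptyset$.

Consider two nodes at distance $r$, whose images in a trial are at distance $r'$. Let $B$ and $B'$ be the balls of radius $R$ around the images. The nodes take the same center with probability $\vol(B\cap B')/\vol(B\cup B')$. Let $\omega_t$ be the volume of the unit ball in $\RR^t$. We use the standard bounds $\omega_{t-1}/\omega_t\le\sqrt t$ and $\omega_t\le(2\pi e/t)^{t/2}$.

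Each line parallel to the segment between the images meets $B\setminus B'$ in length at most $r'$. So the trial separates the nodes with probability at most
\[
\frac{2\vol(B\setminus B')}{\vol B}\le\frac{2r'\omega_{t-1}}{R\,\omega_t}\le\alpha r' .
\]
Since $\EE r'\le r$, the $\ell$ trials separate them with probability at most $\ell\alpha r$. This proves (S2).

The intersection $B\cap B'$ is empty or lies in a ball of radius $\sqrt{R^2-r'^2/4}$. So the trial keeps the nodes together with probability at most $\exp(-tr'^2/(8R^2))=\exp(-\alpha^2r'^2/32)$. Now $r'^2$ is distributed as $r^2\chi_t^2/t$, and $\EE e^{-x\chi_t^2}=(1+2x)^{-t/2}$. The nodes therefore share a block with probability at most
\[
(1+z)^{-\ell t/2},\qquad\text{where } z=\frac{\alpha^2r^2}{16t}.
\]
If $z>1$, this is at most $1/n$. If $z\le1$, then $\ln(1+z)\ge z/2$, and it is at most $e^{-cr^2}$ with $c=\ell\alpha^2/64$. Since $d(v)\ge1$,
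\[
\EE|\Pi(v)|\le1+\sum_ue^{-c\rho(u,v)^2}\le M\,d(v)\qquad\text{for}\qquad
M=1+\sup_{r\ge0}\frac{e^{-cr^2}}{f(r)} .
\]
The constant $c$ does not depend on $n$ or $k$. So $M$ is a finite constant if $\ln(1/f(r))=o(r^2)$.

To carry out a trial, tile $\RR^t$ with cubes of side $R/\sqrt t$. A cube that meets $B$ lies in the concentric ball of radius $2R$. Comparing volumes, there are at most $(8\pi e)^{t/2}\le9^t$ such cubes. We list them one coordinate at a time, keeping a partial choice only if it is within distance $R$ in the coordinates chosen so far. Every partial choice that is kept extends to a cube on the list, so this takes time $9^t\poly(t)$.

The arrivals in each cube are generated on demand and stored in a dictionary shared by all nodes. A node merges the arrivals of its cubes in time order until one lands in $B$. The ball has at least the volume of one cube, so the expected number of arrivals inspected is at most $9^t\le9n^\delta$. Including the projections, $\Pi$ is drawn in expected time $\tilde O(nk+n^{1+\delta})$.

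\subsection{General Metrics: Sampling Centers}\label{sec:metric}

Suppose that $\liminf_{r\to\infty}\ln(1/f(r))/r=0$. Then there is a constant $R\ge8r_0$ with
\[
\frac{4r_0}{R}\ln\frac1{\eta f(R)}\le\eta .
\]
Let $B(v,r)$ be the set of nodes within distance $r$ of $v$, and define
\[
Z=\{v:\ |B(v,r_0)|\le\eta f(R)\,|B(v,R)|\}.
\]
Each node of $Z$ forms its own block. Since $N(v)\subseteq B(v,r_0)$ and $d(v)\ge f(R)|B(v,R)|$, condition (S1) holds.

Choose $\tau$ uniformly from $[R/4,R/2]$, and order $V$ uniformly at random. Assign each $v\notin Z$ to the first node of $B(v,\tau)$. The nodes assigned to one center form a block. This takes time $O(n^2)$. Blocks have diameter at most $R$, so (S3) holds with $M=1/f(R)$.

For (S2), take $u,v\notin Z$ with $\rho(u,v)\le r_0$. List the nodes as $y_1,y_2,\dots$ by increasing distance to the set $\{u,v\}$. If $u$ and $v$ are separated, then some $y_j$ is within distance $\tau$ of exactly one of them, and comes first among $y_1,\dots,y_j$ in the random order. For a given $j$ this has probability at most $4r_0/(Rj)$.

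Such a $y_j$ is at distance more than $R/4-r_0\ge r_0$ from $\{u,v\}$, so $j>|B(v,r_0)|$. It is also at distance at most $R/2$ from $\{u,v\}$, so $j\le|B(v,R)|$. Summing over $j$ and using $v\notin Z$, the separation probability is at most
\[
\frac{4r_0}{R}\ln\frac{|B(v,R)|}{|B(v,r_0)|}\le\frac{4r_0}{R}\ln\frac1{\eta f(R)}\le\eta .
\]

\subsection{Sampling Approximation Results}

Applying Theorem \ref{thm:core} to these three splitters gives our main result.

\begin{theorem}\label{thm:main}
Fix a non-increasing $f:[0,\infty)\to(0,1]$, a radius $r_0>0$, and $\epsilon,\delta\in(0,1)$. For instances satisfying \eqref{eq:model}, a clustering of cost at most $(1+\epsilon)\OPT$ can be found with probability at least $0.9$, using $\tilde O(n)$ evaluations of $s$, in each of the following cases.
\begin{enumerate}
\item[(a)] The distance is Euclidean in $\RR^k$, and $\ln(1/f(r))=o(r^2)$. The expected time is $\tilde O(nk+n^{1+\delta})$.
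\item[(b)] The distance is a positive multiple of the Hamming distance on $k$ labels, and $\ln(1/f(r))=o(r)$. The time is $\tilde O(nk)$.
\item[(c)] The distance is any metric given as a matrix, and $\liminf_{r\to\infty}\ln(1/f(r))/r=0$. The time is $\tilde O(n^2)$.
\end{enumerate}
\end{theorem}

In case (a), the Cauchy kernel has $M=O(1/(\delta\epsilon^2))$, so the hidden constant is $2^{\poly(1/(\delta\epsilon))}$. The Laplace and logistic kernels have $M=\exp(O(1/(\delta\epsilon^2)))$, so their constant is doubly exponential. The next section gives evidence that a double exponential is unavoidable for them.

\section{Hardness Results}\label{sec:hard}

\begin{theorem}\label{thm:hard}
Let $f:[0,\infty)\to[0,1]$ be continuous and non-increasing, with $f(0)>1/2$, and suppose that $f$ takes the value $1/2$ exactly once. Suppose also that $f(r)\le Ce^{-cr}$ for constants $C,c>0$. There is an $\epsilon_0>0$ such that correlation clustering with $s(u,v)=f(\rho(u,v))$ is NP-hard to approximate
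\begin{enumerate}
\item[(a)] within $1+\epsilon_0$ in general metrics;
\item[(b)] within $1+\epsilon_0/\log n$ in Euclidean space, when the dimension is part of the input;
\item[(c)] within $1+\epsilon_0$ in the setting of (b), if $f$ has bounded support.
\end{enumerate}
\end{theorem}

We reduce from Max-Cut in cubic graphs, which is NP-hard to approximate within some constant factor \cite{alimonti}. All three parts use the same gadget.

\subsection{A Gadget for Max-Cut}

Rescale distances so that $f(1)=1/2$. By continuity we can choose constants $0.9\le b<a<1$ such that $\sigma_a=2f(a)-1$ and $\sigma_b=2f(b)-1$ satisfy
\[
0<2\sigma_a\le\sigma_b,\qquad 2\sigma_b\le1-2f(3/2).
\]
Let $H$ be a simple cubic graph with $m$ edges, and let $T\ge1$ be an integer. Replace each vertex of $H$ by a triangle of three \emph{ports}, one for each incident edge. Replace each edge of $H$ by a path of $2T+1$ nodes whose ends are the corresponding ports. There are $n=(2T+1)m$ nodes. We will choose the metric so that triangle edges have length $a$, path edges have length $b$, and all other pairs are at distance at least $3/2$.

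Define the \emph{value} of a clustering as the sum of $\sigma(u,v)$ over the pairs that it joins. Cost and value sum to a constant. The positive terms at any node total at most $2\sigma_b$. So if a node shares its cluster with a nonadjacent node, isolating it does not decrease the value. We may thus assume that every cluster is a clique of the gadget.

Call a port \emph{claimed} if it is clustered with another port of its triangle. The best matching on the unclaimed nodes of a path has value $T\sigma_b$ if at most one end is claimed, and $(T-1)\sigma_b$ if both are. Releasing a claimed port loses at most $2\sigma_a\le\sigma_b$ in its triangle. So we may assume that no path is claimed at both ends.

Orient each edge of $H$ toward its claimed end, or arbitrarily if it has none. Let $j_x$ be the in-degree of vertex $x$, and let $\mu$ be the number of vertices that are neither sources nor sinks. The value is at most
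\[
\sigma_bTm+\sigma_a\sum_x\binom{j_x}2=\sigma_bTm+\sigma_a(m-\mu),
\]
since $\binom j2=j-\mathbf 1[j\in\{1,2\}]$ for $0\le j\le3$. Conversely, every orientation gives a clustering with exactly this value.

An orientation gives a cut of size at least $m-\mu$. Put the sources on one side and the sinks on the other, and insert the remaining vertices greedily. Each insertion creates at most one uncut edge. In the other direction, given a cut, orient its edges from one side to the other and orient the uncut edges arbitrarily. Each uncut edge adds at most 1 to $\mu$.

The optimal value is therefore $\sigma_bTm+\sigma_a\operatorname{maxcut}(H)$. Every step above is constructive, and $\operatorname{maxcut}(H)\ge m/2$. This gives the following.

\begin{lemma}\label{lem:gadget}
A clustering of cost at most $(1+\epsilon)\OPT$ can be converted in polynomial time into a cut of size at least $\bigl(1-2\epsilon\,\OPT/(\sigma_am)\bigr)\operatorname{maxcut}(H)$.
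\end{lemma}

\subsection{Choosing the Distances}

\begin{proof}[Proof of Theorem \ref{thm:hard}]
The clustering into singletons shows that $\OPT\le\sum_vd(v)$. If $d(v)=O(1)$ for every node, Lemma \ref{lem:gadget} therefore gives hardness within a factor $1+\Omega(1/T)$.

For (a), we may assume that $H$ is connected. Use the shortest-path metric of the gadget. Nonadjacent nodes are at distance at least $1.8$, as required. Assign each node to a nearest end of its path, and so to a vertex of $H$. Each vertex receives at most $3(T+1)$ nodes. Nodes assigned to vertices at distance $j\ge1$ in $H$ are at distance at least $2Tb(j-1)\ge T(j-1)$. Hence
\[
d(v)\le3(T+1)\Bigl(1+\sum_{j\ge1}3^jCe^{-cT(j-1)}\Bigr),
\]
which is $O(1)$ for the constant $T=\lceil2/c\rceil$.

For (b) and (c), put the vertices of $H$ at the corners of a regular simplex of side $L=2a+2Tb$. Place each path along the corresponding side, at distances $a,a+b,\dots,a+2Tb$ from one corner. Sides with a common corner meet at $60^\circ$. Two nodes on different such sides, at distances $x$ and $y$ from that corner, have squared distance
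\[
x^2+y^2-xy\ge\tfrac34\max(x,y)^2 .
\]
Their distance is $a$ if $x=y=a$, and exceeds $3/2$ otherwise. Nodes on disjoint sides are at distance at least $L/\sqrt2\ge\max(T,3/2)$. So the distances are again as required.

A node's own path and the four adjacent paths contribute $O(1)$ to $d(v)$, because each gives a sum bounded by geometric series. All other nodes contribute at most $nf(T)$. This is at most 1 for some $T=O(\log m)$, which proves (b). If $f$ has bounded support, it is 0 for a constant $T$, which proves (c).
\end{proof}

A positive non-increasing $f$ is bounded by a decaying exponential exactly when $\liminf_{r\to\infty}\ln(1/f(r))/r>0$. Theorems \ref{thm:main}(c) and \ref{thm:hard}(a) therefore cover complementary cases.

\begin{theorem}\label{thm:dichotomy}
Let $f:[0,\infty)\to(0,1]$ be continuous and strictly decreasing, with $f(0)>1/2$ and $f(r)\to0$. Consider correlation clustering with $s(u,v)=f(\rho(u,v))$ in arbitrary metrics. If $f(r)\le Ce^{-cr}$ for some $C,c>0$, the problem is NP-hard to approximate within some constant factor greater than 1. Otherwise it has a randomized approximation scheme using $\tilde O(n^2)$ operations and evaluations of $f$.
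\end{theorem}

Theorem \ref{thm:hard}(b) also limits the dependence on $\epsilon$. For the Laplace or logistic kernel in Euclidean space, a scheme with running time $2^{2^{o(1/\epsilon)}}\poly(n,k)$ could be run with $\epsilon=\epsilon_0/\log n$. It would then solve every problem in NP in randomized time $2^{N^{o(1)}}$ on inputs of length $N$.

\section{Conclusion}

We gave approximation schemes for correlation clustering when similarity decays slowly with distance. They need time $\tilde O(nk+n^{1+\delta})$ for Euclidean points when the decay is slower than every Gaussian, and time $\tilde O(nk)$ for label vectors when it is slower than every exponential. For the kernels of Theorem \ref{thm:dichotomy}, exponential decay is the exact boundary in general metrics. The constants are large, and we make no claim about practical running times.

The Euclidean boundary remains open. Theorem \ref{thm:main} covers $e^{-r^p}$ for every $p<2$, and Theorem \ref{thm:hard} gives constant-factor hardness for continuous kernels of bounded support that cross $1/2$ once. We do not know whether the Gaussian kernel $e^{-r^2}$ has an approximation scheme.

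\end{document}
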